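# Finite-Sample Lower Bounds for Mean-Field Games under Multi-Step Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ocello et al. (2025) learn entropy-regularized Mean-Field Games (MFG) under a condition that weakens contraction of the best-response population update in two ways: it is one-sided, and it concerns $M$ steps of a frozen kernel. Their sample bound grows as the temperature $\eta$ decreases. We determine the optimal power of $1/\eta$. Each weakening, on its own, forces $\widetilde\Omega(\eta^{-2})$ samples, even when the size of the game, its regularity constants and the inverse accuracy are polylogarithmic in $1/\eta$. For every $M\ge2$, this happens in games whose $M$-step update is *constant*, so that exact iteration reaches the equilibrium in one round. We prove an upper bound with the same power of $\eta$. In contrast, one-step contraction permits learning with a number of samples independent of the temperature.

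## 1. Introduction

MFG replace a large symmetric game by one agent facing a population distribution (Huang et al., 2006; Lasry & Lions, 2007). A common way to learn an equilibrium is to alternate between estimating an entropy-regularized best response and moving the population accordingly. Regularization biases the equilibrium, so one would like the temperature $\eta$ to be small.

Mean-Field Trust Region Policy Optimization (MF-TRPO), due to Ocello et al. (2025), follows this scheme. Its stated sample complexity is $\widetilde O(\varepsilon^{-6})$, with constants containing powers of $1/\eta$. For a single agent such powers are avoidable, because values of accuracy $\varepsilon$ yield a nearly optimal policy at any temperature. We ask whether they can be avoided under the assumptions of MF-TRPO.

The answer depends on how those assumptions extend contraction. The table gives the optimal power of the temperature when polynomial dependence on the size, regularity and inverse accuracy is allowed.

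| Condition on the $M$-step update, with fixed constant $\theta\in[0,1)$ | $M=1$ | Any fixed $M\ge2$ |
|---|---|---|
| Euclidean contraction | $\eta^{0}$ | $\eta^{-2}$ |
| One-sided condition of MF-TRPO | $\eta^{-2}$ | $\eta^{-2}$ |

**Related works.** Learning under contraction was studied by Guo et al. (2019), Anahtarci et al. (2023), Zaman et al. (2023) and Yardim et al. (2023). Cui & Koeppl (2021) explained the role of regularization in obtaining contraction. More recently, Akbaş et al. (2026) obtained temperature-independent bounds for the $Q$-function in average-reward MFG, but their policy bound has a factor $\eta^{-2}$. Dong et al. (2026) also use a one-sided condition to compute stationary equilibria. For a single agent, the minimax rate of Liu (2026) stays bounded as regularization vanishes.

On the negative side, Yardim et al. (2024) proved PPAD-completeness for Lipschitz MFG, and Hirsch et al. (1989) proved exponential query bounds for Brouwer fixed points. These results impose no contraction-type condition. In our examples the exact problem is easy and only sampling makes it hard. We know of no earlier lower bound diverging with $1/\eta$ under such a condition, and no temperature-free upper bound from contraction alone.

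**Contributions.**

1. We prove an $\widetilde\Omega(\eta^{-2})$ lower bound for games satisfying the one-sided condition with constant zero for all $M$ simultaneously.
2. For each $M\ge2$, we prove the same bound for games whose $M$-step update is constant.
3. We give an algorithm attaining the power $\eta^{-2}$ under the assumptions of MF-TRPO, and a temperature-free algorithm under one-step contraction.

## 2. Framework

**Notations.** A game has finite state and action spaces $\mathcal S,\mathcal A$, with $S=|\mathcal S|$. It has a kernel $P(\cdot|s,a,\mu)$, rewards $r(s,a,\mu)\in[0,1]$ and a discount $\gamma\in(0,1)$. Here $\mu$ belongs to the simplex $\mathcal P(\mathcal S)$. A stationary policy $\pi$ induces a matrix $P_\mu^\pi$, with stationary law $\lambda_{\pi,\mu}$. Unmarked norms are Euclidean.

**Problem formulation.** For $0<\eta\le1$, let
$$V_\mu^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t,\mu)-\eta\log\pi(a_t|s_t)\big)\,\Big|\,s_0=s\Big].$$
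Write $V_\mu$ for the optimal value and $Q_\mu=r+\gamma PV_\mu$. The best response is $\pi_\mu(a|s)\propto\exp(Q_\mu(s,a)/\eta)$. The $M$-step update is
$$\Phi_M(\mu)=\mu\,(P_\mu^{\pi_\mu})^M .$$

**Interactions with the environment.** We use the oracle of MF-TRPO. A **reset** draws the state from a law $\nu$. A **step** takes an action $a$ and any population $\mu$, reveals $r(s,a,\mu)$ exactly, and samples the next state. A learner makes adaptive, possibly randomized calls and returns a pair $(\hat\pi,\hat\mu)$.

**Nash equilibrium and exploitability.** An equilibrium is a pair $(\pi_{\mu_\star},\mu_\star)$ with $\Phi_1(\mu_\star)=\mu_\star$. Put $\operatorname{gap}(\pi,\mu)=\langle\mu,V_\mu-V_\mu^\pi\rangle$ and
$$\phi(\pi,\mu)=\operatorname{gap}(\pi,\lambda_{\pi,\mu}),\qquad \operatorname{err}(\pi,\mu)=\operatorname{gap}(\pi,\mu)+\|\mu P_\mu^\pi-\mu\| .$$
The first quantity is the exploitability used by Ocello et al. The second also measures the consistency of $\mu$. Our lower bounds hold for both.

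## 3. Assumptions

The assumptions of MF-TRPO are the following, up to the choice of norm in A-1.

**A-1.** The maps $\mu\mapsto r(s,a,\mu)$ and $\mu\mapsto P(\cdot|s,a,\mu)$ are $L$-Lipschitz, the latter into $\ell_1$.

**A-2.** For some integer $M\ge1$ and some $\theta\in[0,1)$,
$$\langle\mu-\mu',\Phi_M(\mu)-\Phi_M(\mu')\rangle\le\theta\|\mu-\mu'\|^2\qquad\text{for all }\mu,\mu'.$$

**A-3.** Every $P_\mu^\pi$ is unichain, and the chains $P_\mu^{\pi_\mu}$ mix geometrically, uniformly in $\mu$.

**A-4.** The normalized discounted state occupation law of $P_\mu^{\pi_\mu}$, started from $\mu$, is at most $C_\nu\nu$ for every $\mu$.

Under A-1 and A-2, an equilibrium exists by Brouwer's theorem. It is unique because it is also fixed by $\Phi_M$. Taking $\mu=\delta_s$ in A-4 gives $\nu_{\min}:=\min_s\nu(s)\ge(1-\gamma)/C_\nu$.

We call a game **regular** if it satisfies A-1, $\nu$ is uniform, and every transition probability is at least $1/(2S)$. Every policy then mixes at rate $2^{-t}$, so A-3 holds. Assumption A-4 holds with $C_\nu=S$.

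## 4. Lower bounds: hidden best responses

Fix any $\gamma\in(0,1)$. Consider, for each sufficiently small $\eta$, a finite family of regular games with common state and action spaces. We call it a **hard family** if there is a constant $C$, independent of $\eta$, with the following properties.

- We have $|\mathcal S|,|\mathcal A|,L\le\log^C(1/\eta)$.
- For every learner making at most $\eta^{-2}\log^{-C}(1/\eta)$ calls, some game in the family satisfies
$$\mathbb P\Big(\min\{\phi(\hat\pi,\hat\mu),\operatorname{err}(\hat\pi,\hat\mu)\}\ge\log^{-C}(1/\eta)\Big)\ge\tfrac34 .$$

The learner may know the family and has unlimited computation.

**Theorem 4.1.** *There is a hard family whose games satisfy A-2 with $\theta=0$ for every $M\ge1$. In these games $\Phi_M$ does not depend on $M$ and is $O(\log^3(1/\eta))$-Lipschitz.*

**Theorem 4.2.** *For every fixed $M\ge2$, there is a hard family in each game of which $\Phi_M(\mu)=\mu_\star$ for all $\mu\in\mathcal P(\mathcal S)$.*

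The proofs are in Appendix A. The theorems have three consequences.

- **No uniform polynomial bound.** A sample bound under A-1 to A-4 that is independent of $\eta$ must be at least $\exp(S^{\Omega(1)})$ at accuracy $1/\operatorname{poly}(S)$. In particular, raising the temperature to the target accuracy cannot give a polynomial algorithm.
- **Exact convergence does not transfer to sampling.** With exact best responses, the damped population update needs polylogarithmically many rounds in Theorem 4.1. The undamped update needs one round in Theorem 4.2.
- **Dependence on the number of players.** Ocello et al. suggest keeping the regularization bias at the order of the mean-field error. Taking $\eta$ to be the inverse square root of the number of players makes our bounds nearly linear in that number.

In both constructions, rewards restrict the agent's displacement to a half-space that depends on $\mu$. Transition perturbations of order $\eta$ select the best response inside that half-space. A learner that cannot detect these perturbations sees only the half-spaces, and they lead it along an exponentially long path.

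## 5. Upper bounds: selecting among near-optimal policies

**Theorem 5.1.** *Suppose that A-1, A-2 and A-4 hold with known constants, and let $\varepsilon,p\in(0,1)$. There is a learner that achieves $\operatorname{err}\le\varepsilon$ with probability at least $1-p$ using*
$$\eta^{-2}\operatorname{poly}\Big(S,|\mathcal A|,L,M,\tfrac1{\nu_{\min}},\tfrac1{1-\gamma},\tfrac1{1-\theta},\tfrac1\varepsilon,\log\tfrac1p\Big)$$
*calls.*

Under one-step contraction, the best response need not be identified. The next algorithm searches the near-optimal policies for one that keeps $\mu$ almost stationary. A failed search yields a direction positively correlated with $\Phi_1(\mu)-\mu$.

For $\theta\in(0,1)$, set $\alpha=\arccos\theta/\arccos0\in(0,1)$. Define weights by $(1-z)^\alpha=1-\sum_{k\ge1}p_kz^k$. They are positive and sum to one. Put $a_t=\sum_{k\ge t}p_k$.

**Algorithm 1.** For $t=1,2,\dots$:

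1. Set $\mu_t=a_t\nu+\sum_{k<t}p_ky_{t-k}$.
2. Estimate the kernel $\hat P$ at $\mu_t$ and form the set $\hat\Pi$ of near-optimal policies defined in Appendix B.
3. Choose $\pi_t\in\hat\Pi$ minimizing the norm of $d_t=\mu_t\hat P^{\pi_t}-\mu_t$.
4. If $\|d_t\|\le\varepsilon/2$, return $(\pi_t,\mu_t)$. Otherwise let $y_t$ be the projection of $\mu_t+\frac{\varepsilon}{16}\,d_t/\|d_t\|$ onto $\mathcal P(\mathcal S)$.

**Theorem 5.2.** *Suppose that A-4 holds and that $\Phi_1$ is $\theta$-Lipschitz, with $\theta\in(0,1)$. For $\varepsilon\in(0,1)$, Algorithm 1 achieves $\operatorname{err}\le\varepsilon$ with high probability using*
$$\widetilde O\Big(\frac{S|\mathcal A|}{\nu_{\min}(1-\gamma)^6\varepsilon^2}\Big(\frac{27}{\varepsilon}\Big)^{2/\alpha}\Big)$$
*calls. The bound, including its logarithmic factors, is independent of $\eta$.*

For $\theta<1/\sqrt2$, the exponent of $1/\varepsilon$ is below six.

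In regular games both theorems also control $\phi$. Indeed, $\|\lambda_{\pi,\mu}-\mu\|_1\le2\|\mu P_\mu^\pi-\mu\|_1$ in such games. Moreover, $\phi\le\operatorname{gap}+C_\phi\|\lambda_{\pi,\mu}-\mu\|$, with $C_\phi$ polynomial in $S,L,\log|\mathcal A|$ and $(1-\gamma)^{-1}$ (Ocello et al., 2025, Appendix E.3). The table in Section 1 therefore holds on regular games for either criterion.

## 6. Conclusion

The power of $1/\eta$ in the guarantee for MF-TRPO's setting can be reduced to two, and no algorithm reduces it further. Either of the two relaxations of contraction is enough to cause this cost.

The lower bounds are worst-case statements at each temperature: the games depend on $\eta$, and the logarithmic exponents are large. We have not determined the optimal joint dependence on $\eta$ and $\varepsilon$, or what happens under contraction in total variation.

## References

- Akbaş, G., Saldı, N., Anahtarci, B., Kariksiz, C. D. Entropy-regularized mean-field games with average-reward criterion: span-seminorm contractions and model-free learning. arXiv:2610.15871, 2026.
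- Anahtarci, B., Kariksiz, C. D., Saldi, N. Q-learning in regularized mean-field games. *Dyn. Games Appl.*, 2023.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Cui, K., Koeppl, H. Approximately solving mean field games via entropy-regularized deep reinforcement learning. *AISTATS*, 2021.
- Dong, J., Light, B., Tong, X. Computing stationary equilibria in measure-dependent Markov systems. arXiv:2609.17584, 2026.
- Dwork, C., Naor, M., Pitassi, T., Rothblum, G. Differential privacy under continual observation. *STOC*, 2010.
- Feischl, M. Inf-sup stability implies quasi-orthogonality. *Math. Comp.*, 2022.
- Gantumur, T. Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265, 2026.
- Guo, X., Hu, A., Xu, R., Zhang, J. Learning mean-field games. *NeurIPS*, 2019.
- Hirsch, M., Papadimitriou, C., Vavasis, S. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
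- Huang, M., Malhamé, R., Caines, P. Large population stochastic dynamic games. *Commun. Inf. Syst.*, 2006.
- Lasry, J.-M., Lions, P.-L. Mean field games. *Jpn. J. Math.*, 2007.
- Liu, A. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
- Minty, G. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- Novikoff, A. On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*, 1962.
- Ocello, A., Tiapkin, D., Mancini, L., Laurière, M., Moulines, E. Finite-sample convergence bounds for trust region policy optimization in mean-field games. *ICML*, 2025. arXiv:2505.22781.
- Rockafellar, R. T. On the maximality of sums of nonlinear monotone operators. *Trans. AMS*, 1970.
- Yardim, B., Cayci, S., Geist, M., He, N. Policy mirror ascent for efficient and independent learning in mean field games. *ICML*, 2023.
- Yardim, B., Goldman, A., He, N. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.
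- Zaman, M. A. U., Koppel, A., Bhatt, S., Başar, T. Oracle-free reinforcement learning in mean-field games along a single sample path. *AISTATS*, 2023.
- Zames, G., Falb, P. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.
- Ziebart, B. *Modeling purposeful adaptive behavior with the principle of maximum causal entropy.* PhD thesis, 2010.

# Appendix

Appendix A proves the lower bounds and Appendix B the upper bounds. Appendix C constructs the direction field used in both lower bounds.

We use the Bellman gap
$$\Delta_\mu^\pi(s)=V_\mu(s)-\sum_a\pi(a|s)\big(Q_\mu(s,a)-\eta\log\pi(a|s)\big)=\eta\operatorname{KL}\big(\pi(\cdot|s)\,\|\,\pi_\mu(\cdot|s)\big).$$
The Bellman equations give $V_\mu-V_\mu^\pi=(I-\gamma P_\mu^\pi)^{-1}\Delta_\mu^\pi$. Hence
$$\langle\mu,\Delta_\mu^\pi\rangle\le\operatorname{gap}(\pi,\mu)\le\|\Delta_\mu^\pi\|_\infty/(1-\gamma).\tag{1}$$

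## A. Lower bounds

Set $n=\lceil3\log_2(1/\eta)\rceil$ and $N=2^n-1$. We write poly for a deterministic quantity bounded by a fixed power of $n$. For Theorem 4.2, that power may depend on $M$. Throughout, $\eta$ is sufficiently small in terms of $\gamma$ and $M$. Note that $\eta\cdot\operatorname{poly}=o(1)$. We write $[t]_0^1=\min\{1,\max\{0,t\}\}$.

### A.1 From half-spaces to games

Let $2\le d\le\operatorname{poly}$, $S=2d+2$ and $\beta=1/(4S^2)$. Let $\mathbb B$ be the unit ball of $\mathbb R^d$.

**Definition A.1.** A *blueprint* consists of a deterministic matrix $B$ with operator norm at most $\beta$, and maps $g:\mathbb B\to\mathbb R^d$ and $c:\mathbb B\to\mathbb R$ depending on a random seed with finitely many values. With probability $1-o(1)$ the seed is *good*, meaning that there is a map $v:\mathbb B^2\to\mathbb R^d$ satisfying (B1) and (B2).

- **(B1)** The maps $g,c,v$ are poly-Lipschitz, and $v(w',w)$ is affine in $w'$. Also $\|v\|\le\beta$ and $\|g\|\le G$, for a deterministic $G\in[1,\operatorname{poly}]$.
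- **(B2)** For all $w,w'\in\mathbb B$, we have $\langle g(w),Bw+v(w',w)-w\rangle\ge c(w)$.

We also require a property of the random seed.

- **(B3)** Any procedure that adaptively evaluates $(g,c)$ at no more than $N$ points sees only values $c\ge1/2$, with probability $1-o(1)$ uniformly over procedures.

Take $\mathcal S=\{0,\dots,d\}\times\{+,-\}$ and let $\nu$ be uniform. Give state $(j,\pm)$ the feature $w_{(j,\pm)}=\pm e_j$, where $e_1,\dots,e_d$ is the standard basis and $e_0=0$. The mean feature $w(\mu)=\sum_s\mu(s)w_s$ lies in $\mathbb B$ and is $\sqrt2$-Lipschitz.

Define $E:\mathbb R^d\to\mathbb R^{\mathcal S}$ by $(Eq)(j,\pm)=\pm q_j/2$ for $j\ge1$, and $(Eq)(0,\pm)=0$. Then
$$w(\nu+Eq)=q,\qquad E^\top\mu=w(\mu)/2.$$

**Proposition A.2.** *Every blueprint gives a hard family, indexed by its good seeds, in which $\Phi_k(\mu)=\nu+Ew^{(k)}$ for all $k\ge1$. Here*
$$w^{(0)}=w(\mu),\qquad w^{(k+1)}=Bw^{(k)}+v(w^{(k)},w^{(0)}).\tag{2}$$

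*Proof.* In Steps 1 to 4, fix a good seed.

**Step 1: actions and rewards.** Put $\kappa=\beta/G$ and $\mathcal C=\{p\in\mathbb R^d:\|p\|_1\le1/(2S)\}$. Subdivide each edge of $\mathcal C$ into $\lceil1/\kappa\rceil$ equal segments, and let $\mathcal V$ be the set of their endpoints. Define
$$\mathcal A=\mathcal V\times\{\pm e_1,\dots,\pm e_d\},\qquad\Xi=\kappa^{-1}\log|\mathcal A| .$$
Both $|\mathcal A|$ and $\Xi$ are poly, and $1/\Xi\le\kappa$. Action $a=(p,p')$ has displacement $q_a=p+p'/\Xi$. Set
$$\ell(w)=\langle g(w),w-Bw\rangle+c(w)-2\beta,\qquad f(a,w)=\frac{(\ell(w)-\langle g(w),p\rangle)_+}{2G},$$
$$r(s,a,\mu)=\tfrac12+\tfrac12\mathbf 1_{\{s=(0,+)\}}-f(a,w(\mu)).$$

Abbreviate $v_s=v(w_s,w)$. Condition (B2) gives $\langle g,v_s\rangle\ge\ell+2\beta$. In particular $\ell\le G\beta$, so $0\le f\le1/2$ and $r\in[0,1]$.

We claim that the convex hull of the unpenalized points of $\mathcal V$ contains the ball of radius $\kappa$ about $v_s$. That ball lies in the polytope
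$$\mathcal C\cap\{p:\langle g,p\rangle\ge\ell+\beta\}.$$
Each vertex of this polytope lies on an edge of $\mathcal C$, between two points of $\mathcal V$ at distance at most $\kappa$ from it. Both points satisfy $\langle g,p\rangle\ge\ell$. This proves the claim.

**Step 2: a Gibbs policy with mean $v_s$.** We use maximum-entropy moment matching, as in Ziebart (2010). Let
$$\Psi_{s,w}(\xi)=\log\sum_a\exp\big(-f(a,w)/\eta+\langle\xi,q_a-v_s\rangle\big).$$
Step 1 gives $\Psi_{s,w}(\xi)\ge\kappa\|\xi\|$, while $\Psi_{s,w}(0)\le\log|\mathcal A|$. There is therefore a minimizer $\xi(s,w)$ of norm at most $\Xi$. The minimum $\Psi^*(s,w)$ lies in $[0,\log|\mathcal A|]$.

The Hessian of $\Psi_{s,w}$ is the covariance of $q_a$ under the associated Gibbs law. Under that law, $p$ and $p'$ are independent. If $\|\xi\|\le\Xi$, each value of $p'$ has probability at least $1/(16d)$. The Hessian is thus at least $I/(8d\Xi^2)$ on this ball.

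On the same ball, $\Psi_{s,w}$ and its gradient are $(\operatorname{poly}/\eta)$-Lipschitz in $w$. By strong convexity, the minimizer is unique, and $\xi$ and $\Psi^*$ are $(\operatorname{poly}/\eta)$-Lipschitz in $w$.

Define
$$\pi^w(a|s)=\exp\big(-f(a,w)/\eta+\langle\xi(s,w),q_a-v_s\rangle-\Psi^*(s,w)\big).\tag{3}$$
The first-order condition gives
$$\sum_a\pi^w(a|s)q_a=v_s,\qquad\sum_a\pi^w(a|s)\big(-f(a,w)-\eta\log\pi^w(a|s)\big)=\eta\Psi^*(s,w).\tag{4}$$

**Step 3: making $\pi^w$ optimal.** Let $\bar P_w$ be the stochastic matrix with rows $\nu+E(Bw_s+v_s)$. Put
$$U_w=(I-\gamma\bar P_w)^{-1}\Psi^*(\cdot,w),\qquad h(s,a,w)=\langle\xi(s,w)-\gamma E^\top U_w,\;q_a-v_s\rangle .$$
The function $h$ is bounded by poly and is $(\operatorname{poly}/\eta)$-Lipschitz in $w$. The two states $(0,\pm)$ have the same feature, so $U_w$ takes the same value at both.

Define
$$P^0(\cdot|s,a)=\nu+E(Bw_s+q_a),$$
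$$P(\cdot|s,a,\mu)=P^0(\cdot|s,a)+\frac{2\eta}{\gamma}\,h(s,a,w(\mu))\,\big(\delta_{(0,+)}-\delta_{(0,-)}\big).$$
We have $\|Bw_s+q_a\|\le2\beta+1/(2S)\le1/S$ and $\eta\cdot\operatorname{poly}=o(1)$. All entries of both kernels are therefore at least $1/(2S)$. The game is regular, with $L\le\operatorname{poly}$.

Fix $\mu$ and let $w=w(\mu)$. By (4), $h$ has mean zero under $\pi^w$, so $P_\mu^{\pi^w}=\bar P_w$. Every row of $\bar P_w$ gives mass $1/S$ to $(0,+)$. Using (4) again,
$$V_\mu^{\pi^w}=\text{constant}+\tfrac12\mathbf 1_{(0,+)}+\eta U_w.$$
Up to terms independent of $a$, the $Q$-function of $\pi^w$ is consequently
$$-f(a,w)+\gamma\eta\langle E^\top U_w,q_a\rangle+\eta h(s,a,w).$$
By the definition of $h$, this equals $-f(a,w)+\eta\langle\xi(s,w),q_a\rangle$, again up to such terms.

Thus $\pi^w$ is the softmax of its own $Q$-function. Its value solves the soft Bellman optimality equation, so $\pi_\mu=\pi^w$. Formula (2) follows because $v$ is affine in its first argument.

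**Step 4: a large value of $c$ excludes equilibrium.** Take any $\pi,\mu$, put $w=w(\mu)$, and draw $s\sim\mu$ and $a\sim\pi(\cdot|s)$. We have $\|q_a-v_s\|\le1$, $\Psi^*\ge0$ and $\log|\mathcal A|\le\Xi$. Hence (1) and (3) give
$$\operatorname{gap}(\pi,\mu)\ge\mathbb Ef(a,w)-2\eta\Xi .$$
Since $\|q_a-p\|\le\kappa$, we also have
$$2G\,\mathbb Ef(a,w)\ge c(w)-3\beta-\langle g(w),Bw+\mathbb Eq_a-w\rangle .$$
For every $\mu'$, the vector $Bw+\mathbb Eq_a$ equals $w(\mu P_{\mu'}^\pi)$. For small $\eta$, we have $3\beta+4G\eta\Xi\le1/8$. Therefore
$$2G\big(\operatorname{gap}(\pi,\mu)+\|\mu P_{\mu'}^\pi-\mu\|\big)\ge c(w(\mu))-\tfrac18 .\tag{5}$$

Let $\lambda_\pi^0$ be the stationary law of $\pi$ under $P^0$. It does not depend on the seed. Both kernels contract differences of probability laws by $1/2$ in $\ell_1$, so $\|\lambda_{\pi,\mu}-\lambda^0_\pi\|_1\le\eta\cdot\operatorname{poly}$.

Suppose that
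$$c(w(\mu))\ge\tfrac12\quad\text{and}\quad c(w(\lambda_\pi^0))\ge\tfrac12 .\tag{6}$$
Then $c(w(\lambda_{\pi,\mu}))\ge1/4$. Apply (5) at the two populations $\mu$ and $\lambda_{\pi,\mu}$, using the kernel $P_\mu^\pi$ both times. This gives
$$\min\{\operatorname{err}(\pi,\mu),\phi(\pi,\mu)\}\ge1/(16G).$$

**Step 5: indistinguishability.** Run the learner in the auxiliary environment with rewards $r$ and kernel $P^0$. This environment is defined for every seed. Each call can be simulated with one evaluation of $(g,c)$, and two more evaluations test (6) at the output.

Since $\eta^{-2}+2\le N$, condition (B3) shows that the output satisfies (6) with probability $1-o(1)$. For some good seed, this probability is at least $0.9$.

Fix that seed. The true and auxiliary environments have the same rewards and resets, and
$$\operatorname{KL}\big(P(\cdot|s,a,\mu)\,\|\,P^0(\cdot|s,a)\big)\le2S(2\eta h/\gamma)^2\le\eta^2\operatorname{poly}.$$
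Take $C$ large enough. By the chain rule and Pinsker's inequality, the output laws after $\eta^{-2}\log^{-C}(1/\eta)$ calls differ by at most $0.1$ in total variation. Thus (6) holds in the true game with probability at least $3/4$. ∎

### A.2 The one-sided condition

Put $m=5n^2$ and $D=2n^{18}$. The following lemma is proved in Appendix C.

**Lemma A.3.** *There are maps $g_0:\mathbb R^D\to\mathbb R^D$ and $c_0:\mathbb R^D\to[0,1]$, depending on a finite random seed, such that $\|g_0\|\le32m$ and the following hold.*

1. *With probability $1-o(1)$, both maps are poly-Lipschitz, and there is a $64n^3$-Lipschitz map $T:\mathbb R^D\to\mathbb R^D$ satisfying, for all $x,x'$,*
$$\|T(x)\|\le m,\qquad\langle T(x)-T(x'),x-x'\rangle\le0,\qquad\langle g_0(x),T(x)-x\rangle\ge c_0(x).$$
2. *Any procedure making at most $N$ adaptive evaluations of $(g_0,c_0)$ sees only $c_0=1$, with probability $1-o(1)$ uniformly over procedures.*

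*Proof of Theorem 4.1.* Take $d=D$, $B=0$ and $\omega=\beta/m$. Set
$$v(w',w)=\omega T(w/\omega),\qquad g(w)=g_0(w/\omega)/\omega,\qquad c(w)=c_0(w/\omega).$$
Lemma A.3 gives (B1) to (B3). By (2), for every $M\ge1$,
$$\Phi_M(\mu)=\nu+\omega ET(w(\mu)/\omega).$$
This map is $64n^3$-Lipschitz. With $x=w(\mu)/\omega$ and $x'=w(\mu')/\omega$,
$$\langle\mu-\mu',\Phi_M(\mu)-\Phi_M(\mu')\rangle=\tfrac{\omega^2}{2}\langle x-x',T(x)-T(x')\rangle\le0 .$$
Proposition A.2 completes the proof. ∎

### A.3 A constant multi-step update

The mean feature now has two blocks, $y$ and $z$. The first step sends $z$ to a secret point $z_\star$. This lets a stationary policy apply a different average control to $y$ at later steps. The change of control is parallel to the boundary of the visible half-space, so rewards do not reveal it. A small rotation in the dynamics lets this change cancel the visible displacement at time $M$.

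*Proof of Theorem 4.2.*

**Step 1: definitions.** Take $d=2D$ and write $w=(y,z)$. Identify the $y$-space with $\mathbb C^{D/2}$, keeping its real inner product. Choose $\zeta\in\mathbb C$ with $|\zeta|=\beta/8$ and $\zeta^{M-1}=i|\zeta|^{M-1}$. Set
$$B(y,z)=(\zeta y,0),\qquad\Sigma_k=\sum_{j=0}^{k-1}\zeta^j,\qquad\varrho=\frac{\Sigma_{M-1}}{\Sigma_M}=1-\frac{\zeta^{M-1}}{\Sigma_M}.$$
We have $|\Sigma_M^{-1}-1|\le1/2$. Hence $|\varrho|\le2$ and
$$|\operatorname{Im}\varrho|\ge|\zeta|^{M-1}/2\ge1/\operatorname{poly}.$$

Add to the seed of Lemma A.3 an independent uniform vector $u_0\in\{\pm D^{-1/2}\}^D$. Put
$$z_\star=\beta u_0/2,\qquad\psi(z)=\big[8\|z-z_\star\|/\beta-1\big]_0^1 .$$
For a scale $\omega>0$ chosen below, define
$$x=\frac{y}{\omega\Sigma_M},\qquad b=\frac{\omega m^2\psi(z)}{\operatorname{Im}\varrho}\,i\,g_0(x),\qquad v_0=-\frac{\zeta^My}{\Sigma_M}-\varrho b .$$
For $w'=(y',z')$, let
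$$v(w',w)=\Big(v_0+\frac{\langle z'-z,z_\star-z\rangle}{\|z_\star-z\|^2}\,b,\;\;z_\star\Big),$$
where the term containing the fraction is zero when $\psi(z)=0$. Finally, set
$$g(w)=\big(g_0(x)/\omega,\,0\big),\qquad c(w)=m^2\psi(z)\|g_0(x)\|^2-\langle g_0(x),x\rangle .$$

**Step 2: condition (B1).** Where $\psi>0$, we have $\|z-z_\star\|>\beta/8$. The fraction in $v$ then has absolute value at most $16/\beta$. The first component of $v$ thus has norm at most
$$\beta/4+(2+16/\beta)\|b\|.$$
Since $\|b\|\le\omega\cdot\operatorname{poly}$, a deterministic choice $\omega=1/\operatorname{poly}$ makes this at most $\beta/2$. Hence $\|v\|\le\beta$.

All denominators are at least $1/\operatorname{poly}$ in modulus on the relevant supports. On the event in Lemma A.3(1), the maps are therefore poly-bounded and poly-Lipschitz. The map $v$ is affine in $w'$.

**Step 3: condition (B2).** The identity $(1-\zeta)\Sigma_M+\zeta^M=1$ gives
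$$(\zeta-1)y+v_0=-\omega x-\varrho b .$$
Moreover, $\langle g_0,ig_0\rangle=0$ and $\langle g_0,\varrho\,ig_0\rangle=-\operatorname{Im}\varrho\,\|g_0\|^2$. For every $w'$, it follows that
$$\langle g(w),Bw+v(w',w)-w\rangle=-\langle g_0(x),x\rangle+m^2\psi(z)\|g_0(x)\|^2=c(w).$$

**Step 4: condition (B3).** Answer the queries as though $\psi\equiv1$. The queries are then independent of $u_0$, and each answer uses one evaluation of $g_0$.

If $\psi(z)<1$, then $\|z-z_\star\|<\|z_\star\|/2$. This forces $\langle z/\|z\|,u_0\rangle>\sqrt3/2$. By Hoeffding's inequality, it happens at some query with probability at most $Ne^{-3D/8}=o(1)$.

Together with Lemma A.3, this shows that with probability $1-o(1)$ the seed is good, all answers are correct, and every query has $\psi=c_0=1$. At such a query,
$$c(w)\ge m\|g_0(x)\|-\tfrac14-\langle g_0(x),x\rangle\ge\langle g_0(x),T(x)-x\rangle-\tfrac14\ge\tfrac34 .$$

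**Step 5: the update.** In (2), we have $z^{(k)}=z_\star$ for all $k\ge1$. Thus $y^{(1)}=\zeta y+v_0$, and $y^{(k+1)}=\zeta y^{(k)}+v_0+b$ for $k\ge1$. Summing the recursion gives
$$y^{(M)}=\zeta^My+\Sigma_Mv_0+\Sigma_{M-1}b=0 .$$
So $\Phi_M\equiv\nu+E(0,z_\star)$. This constant is $\mu_\star$, because an equilibrium is fixed by $\Phi_M$. Proposition A.2 completes the proof. ∎

## B. Upper bounds

### B.1 Near-optimal policies

An *$\iota$-model at $\mu$* is an MDP $(\hat r,\hat P)$ whose rewards are within $\iota$, and whose transition rows are within $\iota$ in $\ell_1$, of those at $\mu$. Repeating a reset followed by one uniformly chosen action produces such a model with probability $1-p$ in
$$O\big(|\mathcal A|\,\nu_{\min}^{-1}\iota^{-2}(S+\log(S|\mathcal A|/p))\big)\tag{7}$$
calls, by Chernoff's bound and the $\ell_1$ deviation bound for empirical distributions. Below we take a union bound over rounds and work on the event that all models are accurate.

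Put $H=(1+\log|\mathcal A|)/(1-\gamma)^2$. Optimal values are at most $(1-\gamma)H$, and the soft Bellman operator is a $\gamma$-contraction. The model's optimal values therefore satisfy
$$\|\hat V-V_\mu\|_\infty\le\|\hat Q-Q_\mu\|_\infty\le H\iota.$$

Let $\hat\Delta^\pi$ be the Bellman gap in the model, and define
$$\hat\Pi=\{\pi:\hat\Delta^\pi(s)\le2H\iota\text{ for all }s\}.$$
This set is compact and convex. Since $\|\hat\Delta^\pi-\Delta^\pi_\mu\|_\infty\le2H\iota$, inequality (1) gives
$$\pi_\mu\in\hat\Pi,\qquad\operatorname{gap}(\pi,\mu)\le4H\iota/(1-\gamma)\quad\text{for all }\pi\in\hat\Pi .\tag{8}$$

### B.2 Proof of Theorem 5.1

**Step 1: the population.** Fix $\delta\in(0,1)$ and put $b=(1-\theta)\delta^2/5$. We use the damped population update of MF-TRPO,
$$\mu_{k+1}=(1-b)\mu_k+b\,\mu_k(\hat P^{\hat\pi})^M .$$
Here $\hat\pi$ is the soft-optimal policy of an $\iota$-model at $\mu_k$, with $\iota=\eta b/(3MH)$.

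The Lipschitz bound for the softmax gives $\|\hat\pi(\cdot|s)-\pi_{\mu_k}(\cdot|s)\|_1\le2H\iota/\eta$. Telescoping the matrix powers yields $\|\mu_k(\hat P^{\hat\pi})^M-\Phi_M(\mu_k)\|_1\le b$. The simplex has diameter at most $\sqrt2$, so A-2 implies
$$\|\mu_{k+1}-\mu_\star\|^2\le(1-2b(1-\theta))\|\mu_k-\mu_\star\|^2+5b^2 .$$
After $\lceil\log(4/\delta^2)/(2b(1-\theta))\rceil$ rounds, the iterate $\hat\mu$ is within $\delta$ of $\mu_\star$.

**Step 2: the policy.** Draw a $\delta$-model at $\hat\mu$. By A-1, it is an $\iota'$-model at both $\hat\mu$ and $\mu_\star$, where $\iota'=(1+L)\delta$. Form $\hat\Pi$ with tolerance $\iota'$, and return a policy in it that minimizes $\|\hat\mu\hat P^\pi-\hat\mu\|$.

By (8), $\pi_{\mu_\star}\in\hat\Pi$. The minimum is therefore at most $\iota'+2\sqrt S\delta$. Applying (8) at $\hat\mu$ gives
$$\operatorname{err}\le4H\iota'/(1-\gamma)+2\iota'+2\sqrt S\delta .$$
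An inverse-polynomial choice of $\delta$, independent of $\eta$, makes this at most $\varepsilon$. The sample bound follows from (7). ∎

### B.3 Proof of Theorem 5.2

The proof combines a perceptron-type margin argument (Novikoff, 1962) with a frequency-domain multiplier in the spirit of Zames & Falb (1968). Run Algorithm 1 with $\iota=(1-\gamma)\varepsilon/(16H)$. By (8), any returned pair has $\operatorname{err}\le\varepsilon$. Suppose that the first $K$ rounds do not stop.

**Step 1: progress in one round.** The vector $d_t$ has minimal norm in a convex set containing $\mu_t\hat P^{\pi_{\mu_t}}-\mu_t$. With $g_t=d_t/\|d_t\|$, it follows that
$$\langle g_t,\Phi_1(\mu_t)-\mu_t\rangle\ge\|d_t\|-\iota\ge\varepsilon/4 .$$
We have $\|y_t-\mu_t\|\le\varepsilon/16$, and $\Phi_1-\mathrm{id}$ is $2$-Lipschitz. The variational inequality for the projection therefore gives
$$\langle y_t-\mu_t,\Phi_1(y_t)-y_t\rangle\ge\tfrac\varepsilon{16}\langle g_t,\Phi_1(y_t)-y_t\rangle\ge\varepsilon^2/128 .\tag{9}$$

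**Step 2: an inequality for sequences.** For $1\le t\le K$, put $e_t=y_t-\mu_\star$ and $f_t=\Phi_1(y_t)-\mu_\star$. Extend both sequences by zero to $\mathbb Z$. Since $\Phi_1$ fixes $\mu_\star$, we have $\|f_t-f_s\|\le\theta\|e_t-e_s\|$ for all $s,t$.

Define $(\mathcal De)_t=e_t-\sum_{k\ge1}p_ke_{t-k}$. Its quadratic form on $\ell_2(\mathbb Z)$ is
$$\mathcal E(e)=\langle\mathcal De,e\rangle=\tfrac12\sum_{k,t}p_k\|e_t-e_{t-k}\|^2 .$$
Thus $\mathcal E(f)\le\theta^2\mathcal E(e)$.

The Fourier symbol of $\mathcal D$ is $(1-z)^\alpha$ on $|z|=1$. Its argument is at most $\arccos\theta$ in absolute value, so its modulus is at most $1/\theta$ times its real part. By Parseval's identity and Cauchy–Schwarz,
$$\langle\mathcal De,f\rangle\le\theta^{-1}\sqrt{\mathcal E(e)\mathcal E(f)}\le\langle\mathcal De,e\rangle .\tag{10}$$

**Step 3: counting rounds.** For $1\le t\le K$, we have $y_t-\mu_t=(\mathcal De)_t-a_t(\nu-\mu_\star)$. Summing (9) and using (10) gives
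$$K\varepsilon^2/128\le2\sum_{t\le K}a_t.$$
The last sum is the coefficient of $z^{K-1}$ in $(1-z)^{\alpha-2}$. It equals
$$\prod_{j=1}^{K-1}\Big(1+\frac{1-\alpha}j\Big)\le\mathrm eK^{1-\alpha}.$$
Hence $K^\alpha\le256\mathrm e/\varepsilon^2$, and $K\le(27/\varepsilon)^{2/\alpha}$. Multiplying $K+1$ by (7) proves the theorem. ∎

## C. Technical lemma: the direction field

We prove Lemma A.3. Two borrowed devices are the binary-tree factorization of the order relation (see, e.g., Dwork et al., 2010) and the hiding of a chain in random directions (see, e.g., Carmon et al., 2020). The points $X_t$ below behave like nested Galerkin solutions with many large increments, a phenomenon studied by Feischl (2022) and Gantumur (2026).

**Step 1: the tree.** Number the leaves of a complete binary tree of depth $n$ by $0,\dots,N$, from left to right. Label each internal node by the first leaf of its right subtree. This uses each label $1,\dots,N$ once.

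For $1\le t\le N$, let $R_t$ and $L_t$ be the sets of ancestors having leaf $t$ in their right and left subtree, respectively. Then
$$|R_t|+|L_t|=n,\quad t\in R_t\subseteq\{1,\dots,t\},\quad L_t\subseteq\{t+1,\dots,N\},\quad|L_s\cap R_t|=\mathbf 1_{\{s<t\}} .$$
The last identity holds because only the lowest common ancestor separates two leaves.

The seed consists of independent uniform vectors $u_1,\dots,u_N\in\{\pm D^{-1/2}\}^D$. Put
$$X_t=\sum_{j\in R_t}u_j,\qquad F_t=4n\sum_{j\in L_t}u_j,\qquad Y_t=X_t+F_t .$$
Then $\|X_t\|\le n$ and $\|Y_t\|\le4n^2<m$.

Set $\delta=1/(24m)$ and $\delta'=\delta^2/(18m^2)$. Call the seed good if $|\langle u_j,u_k\rangle|\le\delta'$ whenever $j\ne k$. By Hoeffding's inequality, this fails with probability at most $2N^2e^{-D\delta'^2/2}$. This is $o(1)$ because $D\delta'^2$ is of order $n^2$.

**Step 2: the map $T$.** Fix a good seed and $s<t$. If the $u_j$ were orthonormal, we would have
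$$\|X_t-X_s\|^2\le2n,\qquad\langle F_t-F_s,X_t-X_s\rangle=-4n.$$
The actual inner products change the sum of these two quantities by at most $16n^3\delta'\le n$. With $\Lambda=64n^3$, we obtain
$$\langle Y_t-Y_s,X_t-X_s\rangle\le-n\le-\|Y_t-Y_s\|^2/\Lambda .$$
Equivalently, the pairs $(-Y_t/\Lambda,\;X_t+Y_t/\Lambda)$ form a monotone relation. Extend it to a maximal monotone operator, and add the normal cone of the closed ball of radius $m/\Lambda$ about the origin.

We use two classical facts.

- The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other (Rockafellar, 1970).
- The resolvent $\mathcal R$ of a maximal monotone operator is defined everywhere and satisfies $\langle\mathcal Rx-\mathcal Rx',x-x'\rangle\ge\|\mathcal Rx-\mathcal Rx'\|^2$ (Minty, 1962).

The points $-Y_t/\Lambda$ lie in the interior of the ball, so both facts apply to our sum. Its resolvent takes values in the ball and maps $X_t$ to $-Y_t/\Lambda$. Hence $T=-\Lambda\mathcal R$ is $\Lambda$-Lipschitz, and
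$$\|T(x)\|\le m,\qquad T(X_t)=Y_t,\qquad\langle T(x)-T(x'),x-x'\rangle\le0 .$$

**Step 3: the field.** For every seed, set $\sigma_0=1$ and
$$\sigma_t(x)=\max_{j\ge t}\big[|\langle u_j,x\rangle|/\delta-1\big]_0^1\quad(1\le t\le N),\qquad\chi(x)=\big[3-\|x\|/m\big]_0^1 .$$
Define
$$g_0(x)=8\chi(x)\sum_{t=1}^N\big(\sigma_{t-1}(x)-\sigma_t(x)\big)(X_t-x)-(1-\chi(x))\frac x{\|x\|},$$
$$c_0(x)=1-\chi(x)\sigma_N(x).$$
The last term of $g_0$ is zero for $\|x\|\le2m$. The weights $\sigma_{t-1}-\sigma_t$ are nonnegative and sum to $1-\sigma_N$. Thus $\|g_0\|\le32m$.

Now take a good seed. If the weight of $t$ is positive, then $\sigma_t(x)<1$, so $|\langle u_j,x\rangle|<2\delta$ for all $j\ge t$. Consequently,
$$\|X_t-x\|\ge\langle u_t,X_t-x\rangle\ge1-n\delta'-2\delta\ge\tfrac12,$$
$$|\langle X_t-x,F_t\rangle|\le4n^3\delta'+8n^2\delta\le\tfrac18 .$$
Decompose
$$\langle X_t-x,T(x)-x\rangle=\langle X_t-x,T(x)-T(X_t)\rangle+\langle X_t-x,F_t\rangle+\|X_t-x\|^2 .$$
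The first term is nonnegative by Step 2, so the sum is at least $1/8$.

If $\chi(x)<1$, then $\|x\|>2m$, and $\langle-x/\|x\|,T(x)-x\rangle\ge1$. Combining the two estimates gives
$$\langle g_0(x),T(x)-x\rangle\ge\chi(1-\sigma_N)+(1-\chi)=c_0(x).$$

**Step 4: Lipschitz continuity.** Keep a good seed and let $\|x\|\le3m$. Suppose that $k$ indices satisfy $|\langle u_j,x\rangle|>\delta$. Summing these vectors with the corresponding signs and applying Cauchy–Schwarz gives
$$k^2\delta^2\le9m^2(k+k^2\delta').$$
Hence $k\le18m^2/\delta^2$.

The weight of $t$ is nonzero only if $t=1$ or $t-1$ is one of these indices. So only poly many terms of $g_0$ are nonzero at any point. Each term, including its factor $\chi$, is globally poly-Lipschitz. Comparing two points therefore shows that $g_0$ is poly-Lipschitz. The same property is immediate for $c_0$. This proves part 1.

**Step 5: hiding the end of the chain.** Consider a procedure with queries $x^1,\dots,x^K$, where $K\le N$. Modify the answer to query $k$ by replacing $\langle u_j,x^k\rangle$ with zero for all $j\ge k$ in the definition of the $\sigma_t$.

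The modified answer has $c_0=1$. It involves only the points $X_t$ with $t\le k$, and so only the seed vectors $u_1,\dots,u_k$. By induction, $x^k$ is independent of $u_k,\dots,u_N$ in the modified run.

By Hoeffding's inequality, outside an event of probability
$$2N^2\exp\big(-D\delta^2/(18m^2)\big)=o(1),$$
every query with $\|x^k\|\le3m$ satisfies $|\langle u_j,x^k\rangle|\le\delta$ for all $j\ge k$. For such a query the modified answer is the true answer. This also holds when $\|x^k\|>3m$, because then $\chi=0$. The true and modified runs therefore coincide with probability $1-o(1)$, which proves part 2. ∎
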